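# Identification and Bounds for Two-Period Dynamic Binary Panel Models with Large Individual Effects and Unknown Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Bergsma and Yao estimate the dynamic parameter $\gamma$ of a two-period probit panel from the limiting odds of the two switching patterns as the individual effects become large. We ask how far their assumption of independent normal errors can be relaxed. The errors are only required to be exogenous, with zero means and a difference unbounded in both directions. The covariate differences have full support, and the scale of the regression coefficient is fixed.

The answer depends on the sign of $\gamma$. If $\gamma\le0$, the odds still identify $\gamma$. For negative $\gamma$ bounded away from zero, one covariate and suitable tail conditions, the probit rate of convergence is retained. If $\gamma>0$, identification fails at the probit model, even among errors that are uncorrelated, nearly independent and marginally $N(0,1)$. We derive explicit bounds on $\gamma$. At the probit model they give the exact identified set for all large $\gamma$, with endpoints asymptotic to $\gamma/2$ and $\gamma e^{1+\gamma^2/4}$. They are asymptotically sharp as $\gamma\downarrow0$, with half-width $\pi^{-3/4}\gamma^{3/2}$.

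**Key Words:** Conditional likelihood; Dynamic probit regression; Panel data; Partial identification; State dependence.

## 1 Introduction

Two waves of a binary panel are the fewest from which state dependence can be studied. Suppose that $n$ independent and identically distributed individuals follow

$$
d_{i1}=I(\tau_i+x_{i1}'\beta+\epsilon_{i1}>0),\qquad d_{i2}=I(\tau_i+\gamma d_{i1}+x_{i2}'\beta+\epsilon_{i2}>0). \tag{1}
$$

The responses $d_{it}$ and the covariates $x_{it}\in\mathbb R^k$ are observed, while the individual effects $\tau_i$ and the errors $\epsilon_{it}$ are not.

Gao, Bergsma and Yao (2014), henceforth GBY, let the scale $\sigma$ of the effects tend to infinity. The odds of the pattern $(1,0)$ against $(0,1)$ then cease to depend on the law of $\tau_i$. For independent $N(0,1)$ errors this gives a conditional likelihood that identifies $\gamma$ and $\beta$. Without covariates it gives an estimator with error of order $n^{-1/4}$ when $\sigma=a\sqrt n$. Since large effects remove the need to specify the law of $\tau_i$, one may ask whether they also remove the need to specify the law of the errors.

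Unspecified errors have been studied extensively when the law of the effects is fixed. Manski (1987) identified $\beta$ up to scale in the static model with stationary errors. Honoré and Kyriazidou (2000) treated the dynamic model with four observations and serially independent errors. Honoré and Tamer (2006) showed that even parametric dynamic models may be only partially identified.

The closest work allows serial dependence. Khan, Ponomareva and Tamer (2023) obtained sharp identified sets and conditions for point identification under stationarity, and Gao and Wang (2025) extended their characterisation. Aristodemou (2021) and Chesher, Rosen and Zhang (2024, 2026) obtained bounds under independence restrictions. Botosaru, Loh and Muris (2026) gave a general method of computing identified sets. These papers do not study the large-effects limit.

In this paper we show that, in this limit, the answer depends on the sign of $\gamma$. Under conditions C1–C3 below, the odds identify every $\gamma\le0$, whatever the shape and serial dependence of the errors. For every $\gamma>0$, we construct uncorrelated errors with standard normal margins that reproduce the conditional likelihood of GBY exactly, at a different value of $\gamma$. We also bound the identified set and prove that, at the probit model, the bounds are exact for large $\gamma$ and asymptotically exact for small $\gamma$. We do not prove their exactness for intermediate $\gamma$.

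Section 2 contains the identification results, an estimator and the bounds. Section 3 gives the example and its consequence for samples. All proofs are in the Appendix.

## 2 Identification and estimation

We drop the index $i$ and put $x=(x_1,x_2)$, $z=(x_2-x_1)'\beta$ and $Z=\epsilon_1-\epsilon_2$. Only $\sigma$ may vary with $n$. The letter $C$ denotes positive constants that may change from one occurrence to the next.

> **C1** Given $x$, the effect $\tau$ has density $\dfrac1{\sigma s(x)}h\Big(\dfrac{u-\mu(x)}{\sigma s(x)}\Big)$. Here $h$ is a bounded Lipschitz density with $h(0)>0$, and $\mu$ and $s>0$ are unknown functions.
>
> **C2** The pair $(\epsilon_1,\epsilon_2)$ has mean zero and is independent of $(\tau,x)$. The difference $Z$ is unbounded above and below.
>
> **C3** $\beta\ne0$, and the support of $x_2-x_1$ is $\mathbb R^k$.

GBY take $\mu$ and $s$ constant, but their conditional likelihood does not require this. Define

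$$
A(t)=E(Z-t)_+,\qquad B(t)=E(t-Z)_+=A(t)+t,\qquad S(t)=P(Z>t). \tag{2}
$$

The following is the limit of GBY, written for general errors.

**Proposition 1.** Under C1 and C2, as $\sigma\to\infty$,

$$
\sigma s(x)P(d_1=1,d_2=0\mid x)\to h(0)A(z+\gamma),\qquad \sigma s(x)P(d_1=0,d_2=1\mid x)\to h(0)B(z).
$$

Hence the odds of the two patterns converge to

$$
R(z)=A(z+\gamma)/B(z). \tag{3}
$$

We study what these limiting odds determine. The function $R$ is continuous and decreases strictly from $\infty$ to $0$. Under C3, the level sets of the odds therefore determine $\beta$ up to a positive factor. That factor is a normalisation of (1), so we hold $\beta$ fixed, and $R$ is then known on all of $\mathbb R$.

The *identified set* $\Gamma$ consists of all $g$ for which some errors satisfying C2, with difference $\tilde Z$ and functions $\tilde A,\tilde B$ as in (2), give

$$
\tilde A(z+g)=R(z)\tilde B(z)\qquad\text{for all }z\in\mathbb R. \tag{4}
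$$

### 2.1 Identification and estimation of $\gamma$ when $\gamma\le0$

Take a lattice $z_j=u+jc$, $j\in\mathbb Z$, with spacing $c>0$. Define weights by $w_0=1$ and $w_j=R(z_j)w_{j-1}$. Lemma 1 in the Appendix shows that

$$
\sum_jw_jz_j=\sum_jw_j\{A(z_j+c+\gamma)-A(z_j)\}. \tag{5}
$$

The left side depends only on $R$, and the right side has the sign of $-\gamma-c$. Thus, for $\gamma<0$, the weights are centred at zero exactly when the spacing is $-\gamma$.

This suggests an estimator when $k=1$ and $\beta$ is normalised to $1$. Let $m$ be the number of individuals with $d_1\ne d_2$, and put $b=m^{-1/2}$ and $L=(\log m)^{2/5}$. Let $N_j^{10}$ and $N_j^{01}$ count the two patterns among individuals with $z\in((j-1)b,jb]$. For $|j|b\le L$ put

$$
\hat r_j=\frac{N_j^{10}}{N_j^{01}+1}\quad(j\ge1),\qquad \hat r_j=\frac{N_j^{01}}{N_j^{10}+1}\quad(j\le0),
$$

and put $\hat r_j=0$ otherwise. For an integer $\ell\ge1$, define

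$$
\hat w_j=1\ \ (-\ell<j\le0),\qquad \hat w_j=\hat r_j\hat w_{j-\ell}\ \ (j\ge1),\qquad \hat w_{j-\ell}=\hat r_j\hat w_j\ \ (j\le0),
$$

and $\hat M(\ell)=b^2\sum_jj\hat w_j$. Given $c_0>0$, set

$$
\hat\gamma=-b\min\{\ell:\ \ell b\ge c_0,\ \hat M(\ell)\le0\},
$$

with an arbitrary value if this is undefined. For the rate we need one more condition.

> **C4** $k=1$ and $\beta=1$. The variables $\epsilon_1$ and $z$ have finite variances, $Ee^{Z^2/C}<\infty$, and $z$ has a density at least $C^{-1}e^{-Cz^2}$. Also $C^{-1}\le s(x)\le C$ and $E\{|\mu(x)+x_1|\mid z\}\le C(1+|z|)$.

**Theorem 1.** Assume C1–C3.

(i) If $\gamma\le0$, then $\Gamma=\{\gamma\}$, and $R$ determines the law of $Z$.

(ii) If also C4 holds, $\gamma<-c_0$, $\sigma=o(n)$ and $n=O(\sigma^3)$, then $\hat\gamma-\gamma=O_p(\sqrt{\sigma/n})$.

**Remark 1.** For $\sigma=a\sqrt n$, part (ii) gives the rate $n^{-1/4}$ that GBY obtain with a known error law. The identification uses arbitrarily large values of $z$, yet normally distributed covariates suffice for this rate. The case $\gamma=0$ of part (i) is the known fact that expectiles determine a distribution (Newey and Powell, 1987; Jones, 1994).

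### 2.2 Bounds for $\gamma$ when $\gamma>0$

Now $R(0)<1$, so the root $z_0$ of $R=1$ is negative. Consider the function

$$
t\mapsto \frac{tR(t)}{1-R(t)}.
$$

On $(0,\infty)$ it is positive and tends to zero at both ends, so it has a maximiser $t_+$. On $(-\infty,z_0)$ it is positive and tends to infinity at both ends, so it has a minimiser $t_-$. Put

$$
\gamma_\pm=t_\pm\,\frac{1-R(t_\pm)}{R(t_\pm)}. \tag{6}
$$

Both numbers are positive and depend only on $R$.

**Theorem 2.** Assume C1–C3. If $\gamma>0$ and $Z$ has a continuous distribution, then $\Gamma\subset[\gamma_-,\gamma_+]$.

The next theorem shows that, for small and for large $\gamma$, these bounds cannot be improved when the data come from the model of GBY.

**Theorem 3.** Assume C1–C3, and let the true errors be independent $N(0,1)$.

(i) As $\gamma\downarrow0$,

$$
\gamma_\pm=\gamma\pm\pi^{-3/4}\gamma^{3/2}\{1+o(1)\}.
$$

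For each $0<\theta_0<\pi^{-3/4}$ and all sufficiently small $\gamma>0$, the set $\Gamma$ contains $[\gamma-\theta_0\gamma^{3/2},\gamma+\theta_0\gamma^{3/2}]$.

(ii) For all sufficiently large $\gamma$, we have $\Gamma=[\gamma_-,\gamma_+]$. As $\gamma\to\infty$,

$$
\gamma_-=\frac\gamma2+O\Big(\frac{\log\gamma}{\gamma}\Big),\qquad \gamma_+\sim\gamma\,e^{1+\gamma^2/4}.
$$

**Remark 2.** Weak positive state dependence is thus identified up to a small relative error. Strong positive state dependence cannot be distinguished from exponentially stronger dependence. At the values $\gamma=0.5$, $1$ and $2$ used in the simulations of GBY, the bounds (6) are approximately $[0.4,0.8]$, $[0.7,2.2]$ and $[1.3,11]$.

## 3 An example

One might suspect that identification fails only because C2 admits errors far from normal. The following example rules this out for every positive $\gamma$. Let $\phi$ be the standard normal density.

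**Theorem 4.** Fix $\gamma>0$, and let $R$ be the odds (3) for independent $N(0,1)$ errors. There is a constant $C=C(\gamma)$ such that, for every sufficiently small $\delta>0$, there is a joint error density $\tilde f$ with the following properties.

(i) Both margins of $\tilde f$ are $N(0,1)$, and their correlation is zero.

(ii) $\tilde f(u,v)\ge(1-C\delta)\phi(u)\phi(v)$ for all $u,v$.

(iii) Equation (4) holds with $g=\gamma+\delta$, and $\sup_z|\tilde B(z)/B(z)-1|\le C\delta$.

So it is enough to alter the dependence between the two errors for a fraction $C\delta$ of the population. If the scale of the effects may vary with the covariates, the ambiguity extends from the conditional likelihood to the whole sample.

**Corollary.** Assume C3 and $E\|x\|^3<\infty$. Let $P$ be model (1) with $\gamma>0$, independent $N(0,1)$ errors, and $\tau\sim N(0,\sigma^2)$ independent of $x$. For every $g\in\Gamma$ there is a model $\tilde P$ satisfying C1–C3, with parameters $(g,\beta)$ and conditionally normal effects, such that the laws of the observed samples satisfy

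$$
\|P^n-\tilde P^n\|_{TV}=O(n/\sigma^3).
$$

For $g=\gamma+\delta$ as in Theorem 4, we may take the error density $\tilde f$ and $\sup_x|s(x)-1|\le C\delta$. In particular, if $g\ne\gamma$ and $\sigma=a\sqrt n$, no estimator is consistent under both models.

**Remark 3.** Either of two further restrictions restores identification.

(i) If the errors are exchangeable, then $B(t)=A(-t)$, so $\gamma=-2z_0$. Normality alone can therefore be dropped for either sign of $\gamma$.

(ii) If $s(x)$ is known to be constant, the two limits in Proposition 1 give $A(\cdot+\gamma)$ and $B$ up to a common factor. Their second derivatives are translates by $\gamma$. This uses the frequency of switching, which the conditional likelihood discards. The Corollary therefore needs a varying scale, whereas Theorems 3 and 4 do not.

## Appendix

**Proof of Proposition 1.** Put $u=\tau+x_1'\beta$ and $\nu=\mu(x)+x_1'\beta$. The pattern $(1,0)$ occurs when $u$ lies in $J=(-\epsilon_1,-\epsilon_2-\gamma-z]$, an interval of length $(Z-\gamma-z)_+$. Hence

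$$
\sigma s(x)P(d_1=1,d_2=0\mid x)=E\int_Jh\Big(\frac{u-\nu}{\sigma s(x)}\Big)du. \tag{7}
$$

For $(0,1)$ the interval is $(-\epsilon_2-z,-\epsilon_1]$, of length $(z-Z)_+$. Dominated convergence gives both limits. ∎

**Lemma 1.** Under C2, identity (5) holds.

**Proof.** Since $R(\infty)=0$ and $R(-\infty)=\infty$, the weights decay faster than geometrically in both directions. All the sums therefore converge absolutely. By (3),

$$
w_jB(z_j)=w_{j-1}A(z_j+\gamma)=w_{j-1}A(z_{j-1}+c+\gamma).
$$

Sum over $j$ and use $z_j=B(z_j)-A(z_j)$. ∎

**Lemma 2.** Assume the conditions of Theorem 1(ii). Put $r_j=R(jb)$ for $j\ge1$ and $r_j=1/R(jb)$ for $j\le0$. Then $r_j\le Ce^{-(jb)^2/C}$ for all $j$. With probability tending to one, $m\asymp n/\sigma$ and the following holds conditionally on $m$ and the totals $N_j=N_j^{10}+N_j^{01}$. The $\hat r_j$ are independent and, for $t=jb$ with $|t|\le L$,

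$$
|E\hat r_j-r_j|\le Cb\,e^{Ct^2},\qquad \|\hat r_j-r_j\|_2\le Cb^{1/2}e^{Ct^2},\qquad \|\hat r_j\|_2\le Ce^{-t^2/C}.
$$

**Proof.** The bound on $r_j$ follows from the tail condition on $Z$. By (7), C4 and the Lipschitz property of $h$,

$$
\sigma P(d_1=1,d_2=0\mid z)=q(z)A(z+\gamma)+O\{(1+z^2)/\sigma\}.
$$

Here $q(z)=h(0)E\{1/s(x)\mid z\}$ lies between positive constants. The same expansion holds for $(0,1)$ with $B(z)$. So the probability of a switch is of exact order $1/\sigma$, and $m\asymp n/\sigma$ with probability tending to one. Fix such an $m$. Then $1/\sigma\le Cb$.

Since $\gamma<0$, we have $A(z+\gamma)+B(z)\ge E|Z-z|\ge1/C$. Among switchers, $z$ therefore has density at least $C^{-1}e^{-Cz^2}$ on $[-L-1,L+1]$. The expected count in each relevant bin is at least $m^{1/2-o(1)}$. Chernoff's inequality and a union bound give, with probability tending to one,

$$
N_j\ge C^{-1}b^{-1}e^{-Ct^2}\qquad\text{for all }|t|\le L.
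$$

The function $R/(1+R)$ is Lipschitz, because $A$ and $B$ are Lipschitz and $A(z+\gamma)+B(z)\ge1/C$. Given the totals, the numerators of the $\hat r_j$ are thus independent binomials with success probabilities

$$
\frac{r_j}{1+r_j}+O\{b(1+t^2)\}.
$$

These probabilities are bounded away from $1$.

For $X\sim\mathrm{Bin}(N,\vartheta)$ with $\vartheta\le\vartheta_0<1$,

$$
E\frac X{N-X+1}=\frac{\vartheta(1-\vartheta^N)}{1-\vartheta},\qquad \operatorname{Var}\frac X{N-X+1}\le\frac CN.
$$

The first formula is direct summation. For the second, the ratio is Lipschitz in $X/N$ on $\{X/N\le(1+\vartheta_0)/2\}$. On the complement, which has exponentially small probability, it is at most $N$. This proves the first two bounds. The third follows because $b^{1/2}e^{CL^2}\to0$ for every $C$. ∎

**Proof of Theorem 1.** (i) Let $g\in\Gamma$. Then $A(\gamma)/A(0)=R(0)=\tilde A(g)/\tilde A(0)$, so $g$ and $\gamma$ have the same sign. If $\gamma<0$, apply (5) to both models with $c=-\gamma$. The common left side is zero. As $\tilde A$ is strictly decreasing, $g=\gamma$.

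The difference $D=\tilde A-A=\tilde B-B$ now satisfies $D(z+\gamma)=R(z)D(z)$ and tends to zero at $-\infty$. If $\gamma=0$, this gives $D=0$ at once. If $\gamma<0$, then $D(z+j\gamma)=D(z)\prod_{i=0}^{j-1}R(z+i\gamma)$. The product tends to infinity, so again $D=0$. Finally, $A$ determines the law of $Z$.

(ii) Work conditionally on the event in Lemma 2, and put $c=-\gamma$. Consider $\ell$ with $c_0\le\ell b\le c+1$. Define $w_j$ and $M(\ell)$ as before, with $r_j$ in place of $\hat r_j$. Applying (5) to each residue class modulo $\ell$ gives

$$
M(\ell)=b\sum_jw_j\{A(jb+\ell b-c)-A(jb)\}.
$$

Every term has the sign of $c-\ell b$. The terms with $-\ell<j\le0$ alone give

$$
|M(\ell)|\ge c_0S(1)\,|\ell b-c|. \tag{8}
$$

In each residue class, at most two weights are products of exactly $v$ factors. Their indices satisfy $|j|b\le C(v+1)$. The $i$th factor is evaluated at a point whose modulus lies in $[(i-1)c_0,\,i(c+1)]$. Hence $w_j\le Ce^{-v^3/C}$.

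Suppose that no factor has been set to zero. Replace the factors one at a time, and use independence and Lemma 2. The cost $e^{Cv^2}$ is absorbed by the cubic exponent, so

$$
|E\hat w_j-w_j|\le Cb\,e^{-v^3/C},\qquad \|\hat w_j-w_j\|_2\le Cb^{1/2}e^{-v^3/C}.
$$

If a factor has been set to zero, then $v\ge L/(c+1)$. The same bounds hold because $L^3/\log m\to\infty$.

The $\ell\le C/b$ residue classes are independent. Thus $\hat M(\ell)$ has bias at most $Cb^2\ell\le Cb$ and variance at most $Cb^3\ell\le Cb^2$. By (8) and Chebyshev's inequality, $\hat M(\ell)$ fails to have the sign of $M(\ell)$ with probability at most $C(\ell-c/b)^{-2}$. Summing over $|\ell-c/b|\ge K$ gives

$$
\limsup_nP\{|\hat\gamma-\gamma|>(K+1)b\}\le C/K.
$$

Since $b\asymp\sqrt{\sigma/n}$, the result follows. ∎

**Proof of Theorem 2.** The function $R$ is continuously differentiable. Put $\rho=-R'/R$. The first-order condition at $t=t_\pm$ is

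$$
t\rho(t)=1-R(t). \tag{9}
$$

Let $g\in\Gamma$. As in the preceding proof, $g>0$. Write $R$ and $\rho$ for their values at $t$, let $\tilde S(u)=P(\tilde Z>u)$, and put $\bar S=\{\tilde A(t)-\tilde A(t+g)\}/g>0$. Convexity of $\tilde A$ gives $\tilde S(t)\ge\bar S\ge\tilde S(t+g)$. By (4) and (9),

$$
g\bar S=(1-R)\tilde B(t)-t=t\{\rho\tilde B(t)-1\}.
$$

The right derivative of (4) gives $\tilde S(t+g)=R\{\rho\tilde B(t)-1\}+R\tilde S(t)$. Eliminating $\tilde B(t)$, we obtain

$$
\frac{R\bar S}{t}\,(\gamma_\pm-g)=\{\bar S-\tilde S(t+g)\}+R\{\tilde S(t)-\bar S\}\ge0. \tag{10}
$$

Since $t_-<0<t_+$, both bounds follow. ∎

From now on the true errors are independent $N(0,1)$. Then $Z$ has density $p(t)=(4\pi)^{-1/2}e^{-t^2/4}$, and $B(t)=A(-t)$ and $R(-\gamma/2)=1$.

The constructions use the standard description of stop-loss transforms (Müller and Stoyan, 2002). Suppose that $\tilde A$ is convex, that $\tilde A$ and $\tilde B(t)=\tilde A(t)+t$ are positive, and that $\tilde A(\infty)=\tilde B(-\infty)=0$. Then the right derivative of $\tilde B$ is the distribution function of a variable $\tilde Z$ whose functions (2) are $\tilde A$ and $\tilde B$. The errors $(\tilde Z/2,-\tilde Z/2)$ satisfy C2.

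**Lemma 3.** We have $\rho(z)=\eta(z+\gamma)+\eta(-z)$, where $\eta=S/A$ satisfies $\eta(t)>t_+/2$. The functions $\eta(t)-t_+/2$, $\eta'$ and $\eta''$ are bounded, where in this lemma $t_+=\max(t,0)$. Also $A(t)\sim4p(t)/t^2$ as $t\to\infty$.

**Proof.** We have $A(t)=p(t)\int_0^\infty ue^{-ut/2-u^2/4}du$, which gives the last claim. It also gives $\eta(t)=(t+EU_t)/2$, where $U_t>0$ has density proportional to the integrand. The derivatives of $EU_t$ are constant multiples of cumulants of $U_t$. The moments of $U_t$ decrease in $t$, so they are bounded for $t\ge0$. For $t\le0$, use $A\ge A(0)$ and the boundedness of $A'$, $A''$ and $A'''$. ∎

To solve (4) near the true model, write $g=\gamma+\delta$ and $\tilde A=A+D$. Then (4) becomes

$$
D(z+g)-R(z)D(z)=F(z),\qquad F(z)=A(z+\gamma)-A(z+g). \tag{11}
$$

Let $\chi$ be a smooth real function that equals $0$ on $(-\infty,-U]$ and $1$ on $[U,\infty)$. Put $\chi_\gamma(z)=\chi(z/\sqrt\gamma)$, $F_1=\chi_\gamma F$ and $F_2=F-F_1$. We iterate forwards for $F_1$ and backwards for $F_2$:

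$$
D(t)=\sum_{j\ge1}F_1(t-jg)\prod_{i=1}^{j-1}R(t-ig)-\sum_{j\ge0}F_2(t+jg)\prod_{i=0}^{j}\frac1{R(t+ig)}. \tag{12}
$$

For $g>0$ both sums are locally finite, and substitution verifies (11). Both iterations contract as they move outwards. This is where the sign of the dynamic parameter matters.

**Lemma 4.** Let $0<\gamma\le\bar\gamma$ and $|\delta|\le\gamma/2$. Then

$$
D(t)=\chi_\gamma(t-g)\{A(t-\delta)-A(t)\}-\{1-\chi_\gamma(t)\}\frac{F(t)}{R(t)}+\mathcal E(t), \tag{13}
$$

where, for $l=0,1,2$,

$$
|\mathcal E^{(l)}(t)|\le\frac{C|\delta|\,e^{-t^2/3}}{\gamma(\sqrt\gamma+|t|)}.
$$

Moreover, $|(F/R)^{(l)}(t)|\le C|\delta|p(t)$ for $t\le U\sqrt{\bar\gamma}$. The constants depend only on $\bar\gamma$, $U$ and a bound for $|\chi|+|\chi'|+|\chi''|$.

**Proof.** The two explicit terms in (13) are the first terms of the two sums in (12). By Lemma 3, $1/C\le\rho(z)\le C(1+|z|)$ and $|\rho'|\le C$. Also $|F^{(l)}|\le C|\delta|$.

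Consider a term with $j\ge2$ in the first sum. It vanishes unless all the points $z_i=t-ig$, $1\le i\le j$, lie in $[-U\sqrt\gamma,t]$. Differentiating the cutoff and the factors $R$ at most twice costs at most

$$
C\{\gamma^{-1/2}+j(1+|t|)\}^2.
$$

The factor $F^{(l)}(z_j)$, together with those factors $R(z_i)$ for which $i\le2$, is at most $C|\delta|e^{-2t^2/5}$. This follows from the normal tails of $R(z_1)$ and $R(z_2)$ if $j\ge3$, and of $R(z_1)$ and $F^{(l)}(z_2)$ if $j=2$.

There remain $v=\max(j-3,0)$ factors. Since $R(-\gamma/2)=1$, each satisfies

$$
\log R(z_i)\le C\sqrt\gamma-(z_i+U\sqrt\gamma)/C.
$$

The numbers $z_i+U\sqrt\gamma$ form a nonnegative arithmetic progression. Its step is at least $\gamma/2$, and its largest term is at least $|t|-C\sqrt\gamma$. Its sum is therefore at least $\gamma v(v-1)/4$, and also at least $v(|t|-C\sqrt\gamma)/2$. So the product of these factors is at most

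$$
\exp\{Cv\sqrt\gamma-(\gamma v^2+v|t|)/C\}\le C\exp\{-v(\sqrt\gamma+|t|)/C\}.
$$

Summing over $j$, and absorbing powers of $1+|t|$ in the normal factor, gives the stated bound. The terms with $j\ge1$ in the second sum are treated in the same way. They contain at least two factors $1/R$, at points of $[t,U\sqrt\gamma]$.

Finally, write $F/R=B\cdot F/A(\cdot+\gamma)$. On the stated half-line, $B$, $B'$ and $B''$ are $O(p)$. The other factor and its first two derivatives are $O(|\delta|)$ there. ∎

**Lemma 5.** The solution of $y'+uy=1$ with $y(1)=1/2$ satisfies $y''\ge-1$ on $\mathbb R$.

**Proof.** For $u\ne-1$ put $W(u)=e^{u^2/2}\{y(u)-1/(1+u)\}$. Then

$$
y''+1=(u^2-1)e^{-u^2/2}W,\qquad W'=e^{u^2/2}\frac{2+u}{(1+u)^2},\qquad W(1)=0.
$$

On $(-1,\infty)$, the function $W$ has the sign of $u-1$, as required. On $(-\infty,-1)$ its minimum is

$$
W(-2)=e^2+\tfrac12e^{1/2}-\int_{-2}^1e^{u^2/2}du\ge\tfrac12e^2-e^{1/2}-1>0.
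$$

Here we bounded the integral of a convex function by the trapezoidal rule with unit steps. ∎

**Proof of Theorem 3(i).** *The bounds.* By Lemma 3, the roots of (9) stay bounded as $\gamma\downarrow0$. At $\gamma=0$ we have $tR/(1-R)=A(t)$, whose derivative never vanishes, so (9) has no nonzero root. Hence $t_\pm\to0$.

The function $\log R$ is odd in $w=t+\gamma/2$. With $\kappa_\gamma=\rho(-\gamma/2)\to\kappa=\sqrt\pi$, we have

$$
\rho=\kappa_\gamma+O(w^2),\qquad 1-R=\kappa_\gamma w-\tfrac12\kappa_\gamma^2w^2+O(|w|^3).
$$

Equation (9) gives $w^2\sim\gamma/\kappa$, so $t_\pm\sim\pm\sqrt{\gamma/\kappa}$. Now apply (10) to the true model, with $g=\gamma$. Its right side is asymptotic to $p(0)\gamma$, and $R\bar S\to1/2$. Thus

$$
\gamma_\pm-\gamma\sim2p(0)\gamma t_\pm\sim\pm\pi^{-3/4}\gamma^{3/2}.
$$

*Attainment.* Take $\delta=\theta\gamma^{3/2}$ with $|\theta|\le\theta_0$. By Lemma 4, $D(\pm\infty)=0$. It therefore suffices to choose $\chi$ so that $p+D''>0$.

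Fix $V>U+1$, and let $t=\sqrt\gamma\,v$ with $|v|\le V$. Only $O(\gamma^{-1/2})$ terms of (12) are nonzero. At their arguments,

$$
F=\delta\{\tfrac12+O(\sqrt\gamma)\},\qquad \log R(z)=-\kappa z+O(\gamma),\qquad \rho=\kappa+O(\sqrt\gamma).
$$

With $w=v-jg/\sqrt\gamma$, the $j$th term of the first sum is therefore

$$
\tfrac\delta2\{\chi(w)e^{\kappa(w^2-v^2)/2}+O(\sqrt\gamma)\}.
$$

The remainder bound also holds for two derivatives in $v$, because $\rho'$, $F'/\delta$ and $F''/\delta$ are bounded. The second sum is analogous. Both are Riemann sums with mesh $g/\sqrt\gamma\sim\sqrt\gamma$. Hence, uniformly in $|v|\le V$ and $\theta$,

$$
D''(\sqrt\gamma\,v)=\tfrac\theta2Y''(v)+o(1),
$$

where

$$
Y(v)=e^{-\kappa v^2/2}\Big[\int_{-\infty}^v\chi(w)e^{\kappa w^2/2}dw-\int_v^\infty\{1-\chi(w)\}e^{\kappa w^2/2}dw\Big].
$$

This function solves $Y'+\kappa vY=1$. Adding a multiple of a smooth bump to $\chi$ gives $Y(0)$ any prescribed value, so every solution can be obtained.

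Let $y$ be as in Lemma 5. Choose $Y(v)=\kappa^{-1/2}y(\sqrt\kappa\,v)$ if $\theta\ge0$, and $Y(v)=-\kappa^{-1/2}y(-\sqrt\kappa\,v)$ if $\theta<0$. These two choices of $\chi$ do not depend on $V$. For $|t|\le V\sqrt\gamma$,

$$
p+D''\ge\frac1{2\sqrt\pi}-\frac{\theta_0\pi^{1/4}}2-o(1)>0.
$$

For $|t|>V\sqrt\gamma$ and small $\gamma$, Lemma 4 gives $|\mathcal E''|\le CV^{-1}e^{-t^2/3}$. By (13), $p+D''$ equals $p(t-\delta)+\mathcal E''$ on the right and $p(t)\{1+O(\delta)\}+\mathcal E''$ on the left. Both are positive if $V$ is large. Choosing first $V$ large and then $\gamma$ small completes the proof. ∎

**Proof of Theorem 3(ii).** *The bounds.* Put $\omega=2/\gamma$. By Lemma 3, $\rho\ge1/\omega$ and $\rho(z)\ge-z/2$ everywhere, and $\rho=1/\omega+O(1)$ on $[-\gamma,1]$. Also $R(0)\sim2\gamma^{-2}e^{-\gamma^2/4}$. Equation (9) gives $t_+\sim\omega$. Hence $R(t_+)\sim R(0)/e$ and $\gamma_+\sim\gamma e^{1+\gamma^2/4}$.

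Write $t_-=-\gamma/2-d$ with $d>0$. Then (9) gives $e^{\gamma d/2}\le R(t_-)\le C(\gamma+d)^2$. So $d=O(\gamma^{-1}\log\gamma)$ and $R(t_-)\sim\omega^{-2}$. This gives the expansion of $\gamma_-$.

*The construction.* Equality in (10) suggests a law with no mass in $(t,t+g)$. Define

$$
\alpha_\pm(z)=\frac{2\rho(z)}{\rho(z)^2\mp\rho'(z)},\qquad\text{so that}\qquad \frac1{\alpha_+}+\frac1{\alpha_-}=\rho.
$$

By Lemma 3, for large $\gamma$ and uniformly on $\mathbb R$,

$$
0<\alpha_\pm=\{2+o(1)\}/\rho\le\{2+o(1)\}\omega,\qquad |\alpha_\pm'|\le1.
$$

Fix $t\in[t_-,t_+]$. With $R$, $\rho$ and $\alpha_\pm$ evaluated at $t$, put

$$
\lambda=\frac{R\alpha_+}{\alpha_-+R\alpha_+},\qquad a_0=(1-\lambda)\alpha_+-t,\qquad g=\frac{a_0}\lambda-\alpha_-.
$$

Simplifying gives

$$
g=t\,\frac{1-R}R+\frac{\alpha_-}R(1-R-t\rho).
$$

By (9), this continuous function of $t$ equals $\gamma_\pm$ at $t_\pm$. Its range therefore contains $[\gamma_-,\gamma_+]$. In view of Theorem 2, it remains to prove that each such $g$ lies in $\Gamma$. All estimates below are uniform in $t$.

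There are two cases.

(a) If $t\le1-\gamma/2$, then $a_0\ge\gamma/2-1$ and $g\ge\gamma/2-2$.

(b) If $t>1-\gamma/2$, then $\lambda\le2e^{-\gamma/2}$, $a_0\ge\omega/2$ and $g\ge\gamma^2$.

In both cases $1-\lambda\ge\{1-o(1)\}\omega^2$, because $R(t)\le R(t_-)$.

Set $\tilde A(z)=a_0-\lambda(z-t)$ on $[t,t+g]$, and $\tilde B(z)=\tilde A(z)+z$. Then

$$
\begin{aligned}
\tilde B(z)&=(1-\lambda)\{\alpha_+(t)+z-t\}, && t\le z\le t+g,\\
\tilde A(z+g)&=\lambda\{\alpha_-(t)+t-z\}, && t-g\le z\le t.
\end{aligned} \tag{14}
$$

By the choice of $\lambda$, the functions $\tilde A(z+g)$ and $R(z)\tilde B(z)$ have equal values and equal one-sided derivatives at $z=t$. So (4) extends $\tilde A$ to a continuously differentiable, piecewise smooth function on $\mathbb R$.

*Convexity to the right.* We argue by induction over the intervals $[t+jg,t+(j+1)g]$, $j\ge0$. Suppose that $\tilde A$ is positive, decreasing and convex so far. Then $\tilde B>0$ and $1-\lambda\le\tilde B'\le1$ there. We have

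$$
(R\tilde B)''=R\{(\rho^2-\rho')(\tilde B-\alpha_+\tilde B')+\tilde B''\},
$$

and $\rho\alpha_+>1$. So the three properties pass to the next interval provided that

$$
\tilde B\ge\alpha_+\tilde B'. \tag{15}
$$

On $[t,t+g]$, this follows from (14) and $|\alpha_+'|\le1$. It also holds wherever $\tilde B\ge3\omega$. Since $\tilde B$ is increasing, only the case $\tilde B(t+g)<3\omega$ remains.

In that case $\lambda\to1$, while $\tilde B(t+g)\ge(1-\lambda)g\ge\{1-o(1)\}\omega$. By (4) and (14), for $0\le v\le5$,

$$
\tilde A(t+g+\omega v)=\omega\{(2+v)e^{-v}+o(1)\},\qquad \tilde A'(t+g+\omega v)=-(1+v)e^{-v}+o(1).
$$

At these points we therefore have

$$
\tilde B\ge\omega\{v-1+(2+v)e^{-v}-o(1)\},\qquad \tilde B-\alpha_+\tilde B'\ge\omega\{v-3+(4+3v)e^{-v}-o(1)\}.
$$

The last expression is positive. Indeed, $(3-v)e^v\le3+2v+v^2/2<4+3v$ for $0\le v\le2$, and $(3-v)e^v\le e^2<4+3v$ for $v\ge2$. At $v=5$ we have $\tilde B\ge3\omega$. Thus (15) holds throughout.

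*Convexity to the left.* Suppose that $\tilde B$ is positive, increasing and convex so far. Then $\tilde A>0$ and $-1\le\tilde A'\le-\lambda$ there. Writing $H(z)=\tilde A(z+g)$, we have

$$
\tilde B''=(H/R)''=R^{-1}\{(\rho^2+\rho')(H-\alpha_-|H'|)+H''\},
$$

and $\rho\alpha_->1$. So the induction continues provided that $H\ge\alpha_-|H'|$.

On $[t-g,t]$, this follows from (14) and $|\alpha_-'|\le1$. For $z\le t-g$ we have $H(z)\ge a_0$, so it suffices that $a_0\ge\alpha_-(z)$. This is clear in case (a). In case (b), $\rho(z)\ge-z/2\ge\gamma^2/3$, so $\alpha_-(z)=O(\gamma^{-2})$, which is less than $\omega/2$.

Hence $\tilde A$ is convex on $\mathbb R$, and $\tilde A$ and $\tilde B$ are positive and grow at most linearly. By (4) and the normal tails of $R$ and $1/R$, we get $\tilde A(\infty)=\tilde B(-\infty)=0$. Therefore $g\in\Gamma$. ∎

**Proof of Theorem 4.** Use (12) with $0<\delta\le\min(1,\gamma/2)$. Constants may now depend on $\gamma$.

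We first arrange that $\int D=0$. Lemma 4 gives $\int|D|\le C\delta$. Replace $\chi$ by $\chi+\xi\zeta$, where $\zeta\ge0$ is a fixed nonzero smooth bump supported in $(-U,U)$. This adds $\xi D_0$ to $D$. Since $F>0$, every term of the series for $D_0$ is nonnegative, and

$$
\int D_0\ge\int\zeta(z/\sqrt\gamma)F(z)\,dz\ge\delta/C.
$$

So some $|\xi|\le C$ gives $\int D=0$. The constants in Lemma 4 remain uniform in $\delta$.

Choose $t_0\ge2$ with $t_0\ge3\gamma/2+U\sqrt\gamma$. For $z>t_0$ put

$$
Q_0(z)=A(z-\delta)-A(z),\qquad Q(z)=p(z-\delta)-p(z),
$$

and let both vanish for $z\le t_0$. By Lemma 4, uniformly on $\mathbb R$,

$$
D=Q_0+O(\delta p),\qquad D''=Q+O(\delta p).
$$

We have $0\le Q(z)\le\delta e^zp(z)$. For $u>0$, Mills' inequality gives $S(u)\le2p(u)/u=-4p'(u)/u^2$. Integrating over $[z-\delta,z]$ gives $0\le Q_0(z)\le16Q(z)/z^2$ for $z>t_0$.

We define the joint density of $(\epsilon_1-\epsilon_2,\ \epsilon_1+\epsilon_2)$ by

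$$
K(z,y)=p(z)p(y)+D''(z)\phi(y)-D(z)\phi''(y).
$$

The first term corresponds to independent $N(0,1)$ errors. The parts $O(\delta p)$ of $D$ and $D''$ contribute at most

$$
C\delta p(z)(1+y^2)\phi(y)\le C\delta p(z)p(y)
$$

in modulus. The remaining part vanishes for $z\le t_0$, and otherwise it is at least $Q(z)\phi(y)(1-16y^2/z^2)$. This is negative only when $z<4|y|$, and there it is at least

$$
-4\delta p(z)\,y^2e^{4|y|}\phi(y)\ge-C\delta p(z)p(y).
$$

Hence $K(z,y)\ge(1-C\delta)p(z)p(y)$. The perturbation integrates to zero, so $K$ is a density for small $\delta$, and (ii) holds.

The Fourier transform of the perturbation is $(\omega_2^2-\omega_1^2)\hat D(\omega_1)\hat\phi(\omega_2)$. It vanishes on the lines $\omega_1=\pm\omega_2$. So the laws of $\epsilon_1=(y+z)/2$ and $\epsilon_2=(y-z)/2$ remain $N(0,1)$. The difference has density $p+D''$ and variance $2+2\int D=2$, so the errors are uncorrelated. This proves (i).

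The same density gives $\tilde A=A+D$, and (4) follows from (11). Finally, $|D|\le C\delta B$ by (13), because $F/(RB)=F/A(\cdot+\gamma)$ and $e^{-t^2/3}/B(t)$ is bounded. This proves (iii). ∎

**Proof of Corollary.** Let $\tilde Z$ satisfy (4), and put

$$
s(x)=\frac{\tilde B(z)}{B(z)}=\frac{\tilde A(z+g)}{A(z+\gamma)},\qquad \mu(x)=\{s(x)-1\}x_1'\beta,\qquad h=\phi.
$$

The first ratio tends to $1$ as $z\to\infty$, and the second tends to $1$ as $z\to-\infty$. So $s$ lies between positive constants, and $\tilde Z$ has moments of all orders. Take the errors $(\tilde Z/2,-\tilde Z/2)$, or those of Theorem 4 when it applies.

Since $\phi(u)=\phi(0)+O(u^2)$, equation (7) shows that under both models the probabilities of $(1,0)$ and $(0,1)$ given $x$ are

$$
\phi(0)A(z+\gamma)/\sigma\qquad\text{and}\qquad\phi(0)B(z)/\sigma,
$$

up to $O\{(1+\|x\|^3)/\sigma^3\}$. Let $\Phi$ be the standard normal distribution function. Under both models, with $s=1$ for $P$,

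$$
P(d_1=1\mid x)=E\,\Phi\Big(\frac{x_1'\beta}\sigma+\frac{\epsilon_1}{\sigma s(x)}\Big)=\frac12+\frac{\phi(0)x_1'\beta}\sigma+O\Big(\frac{1+\|x\|^3}{\sigma^3}\Big).
$$

These three probabilities determine the law of $(d_1,d_2)$ given $x$. The total variation distance is therefore $O(\sigma^{-3})$ for one individual and $O(n\sigma^{-3})$ for the sample. When it tends to zero, no estimator can converge to different limits under the two models. ∎

## References

Aristodemou, E. (2021). Semiparametric identification in panel data discrete response models. *Journal of Econometrics*.

Botosaru, I., Loh, I. and Muris, C. (2026). An adversarial approach for models with a linear-in-measures representation: identification, computation, and inference. arXiv:2609.32076.

Chesher, A., Rosen, A. M. and Zhang, Y. (2024). Robust analysis of short panels. arXiv:2401.06611.

Chesher, A., Rosen, A. M. and Zhang, Y. (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

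Gao, W., Bergsma, W. and Yao, Q. (2014). Estimation for dynamic and static panel probit models with large individual effects. arXiv:1409.7776.

Gao, W. Y. and Wang, R. (2025). Identification of nonlinear dynamic panels under partial stationarity. arXiv:2401.00264.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica*, 68, 839–874.

Honoré, B. E. and Tamer, E. (2006). Bounds on parameters in panel dynamic discrete choice models. *Econometrica*, 74, 611–629.

Jones, M. C. (1994). Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters*, 20, 149–153.

Khan, S., Ponomareva, M. and Tamer, E. (2023). Identification of dynamic binary response models. *Journal of Econometrics*, 237, 105515.

Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. *Econometrica*, 55, 357–362.

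Müller, A. and Stoyan, D. (2002). *Comparison Methods for Stochastic Models and Risks*. Chichester: Wiley.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.
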